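# Secure Transmission with Feedback and Deterministic Encoding over Finite Wiretap Channels: A Trichotomy and an $n/\log n$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Wiretap codes normally rely on private randomness at the encoder. A deterministic encoder with feedback can extract such randomness from the channel noise, provided that some of the noise is hidden from the wiretapper. If the input and the wiretapper's output determine the legitimate output, this private feedback entropy is zero and there is nothing to extract.

We determine the order of the secure message length for every finite memoryless wiretap channel with private noiseless feedback, deterministic encoding, and a symbol-wise sensing constraint. For sufficiently small fixed error and total-variation leakage, $n$ channel uses carry either no secure bits, $\Theta(n/\log n)$ secure bits, or $\Theta(n)$ secure bits. A single-letter test decides which case holds, and all three occur. For every channel with zero private feedback entropy, we also give a single-letter formula for the secrecy capacity. Its converse holds at every error and leakage level below $1/2$, even with a sublinear number of private random bits.

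On the channels of the intermediate case, secure identification attains the full, positive identification capacity although the secrecy capacity of the same model is zero. Moreover, erasing a small fraction $\epsilon$ of the wiretapper's observations raises the secrecy capacity to $\Theta(1/\log(1/\epsilon))$.

## I. Introduction

The wiretap codes of Wyner [2] and of Csiszár and Körner [3] hide a message by choosing a codeword at random. Without feedback, the effect of limiting this randomness was determined by Bloch and Kliewer [4] and by Watanabe and Oohama [5]. Feedback offers another source of randomness, namely the channel noise. Ahlswede and Cai [6] combined a key extracted from feedback with a stochastic encoder, and Bassi, Piantanida, and Shamai [7] treated generalized feedback. For Gaussian channels, the deterministic Schalkwijk–Kailath scheme already provides weak secrecy [8].

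In identification (ID), feedback allows a deterministic encoder to support doubly exponentially many identities [9]. Gholamian, Zhao, Deppe, Boche, and Schaefer [1] asked whether it can also supply secrecy, with sensing devices that lack a random number generator in mind. They proved that secrecy costs no ID rate if the main channel has positive capacity and the private feedback entropy
$$H_{\rm priv}=\max_x H(Y|Z,X=x)$$
is positive. Apart from input-independent wiretapper channels, they left the case $H_{\rm priv}=0$ open. This case includes every model in which the wiretapper knows all of the channel noise.

Behind that work lies a more basic question: how many secret bits can a deterministic device send? We determine the order of this number for all finite channels, and the exact capacity whenever $H_{\rm priv}=0$. Between the channels that allow no secrecy and those that allow a positive rate, there is exactly one further class. It carries $\Theta(n/\log n)$ bits. To our knowledge, this scaling law and the capacity formula are new.

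The intermediate class has a consequence for ID. For randomized codes without feedback, Ahlswede and Zhang [10] showed that the secure ID capacity is the ordinary one if the secrecy capacity is positive, and zero otherwise. The analogous rule for deterministic feedback codes is false, even when the secrecy capacity is computed with feedback.

Our codes use coalescence of random maps, familiar from exact sampling [13], together with coset coding [14] and the hash-and-forward method of Cover and Kim [12]. The capacity formula involves the common part of Gács and Körner [11]. The main work is in the converses. They repeatedly disclose side information that is nearly useless to the wiretapper, until a bounded potential is exhausted. Disclosure through Gaussian noise is inspired by stochastic localization [15], and disclosure through sparse samples by pinning [16]. Conditioning on a good event follows the change-of-measure approach to strong converses [17].

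Section II gives the model and the results. Section III constructs the codes. Sections IV and V prove the converses, and Section VI concludes.

## II. System Models and Main Results

We use the channel model of [1]. All alphabets are finite, the state is i.i.d., and the channel $P_{YZ|X,S}$ is memoryless. The output $Y$ is fed back privately and noiselessly. Every input must lie in the nonempty set $\mathcal X_D$ of symbols whose expected sensing distortion is at most $D$. Hence only the state-averaged law $P_{YZ|X}$ on $\mathcal X:=\mathcal X_D$ matters, and this can be any finite wiretap channel.

Let $W_x$ and $V_x$ be the laws of $Y$ and $Z$ given $X=x$, and let $C(W)$ be the Shannon capacity of the main channel. Logarithms are natural, and $h$ is the binary entropy function. Implied constants may depend on the channel.

**Definition 1.** An $(n,N,\lambda,k)$ secure feedback code has a message $M\in\{1,\dots,N\}$, an independent private seed $\Omega$ uniform on $\{0,1\}^k$, inputs $X_t=f_t(M,\Omega,Y^{t-1})\in\mathcal X$, and a decoder $\hat M(Y^n)$. For all messages $m,m'$,
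$$\Pr\{\hat M\ne m\mid M=m\}\le\lambda,\qquad \|P_{Z^n|m}-P_{Z^n|m'}\|_{\rm TV}\le\lambda .$$
The largest such $N$ is $N^*(n,\lambda,k)$. The code is *deterministic* if $k=0$. We write $N^*(n,\lambda)=N^*(n,\lambda,0)$ and
$$C_S^{\rm det}=\inf_{\lambda>0}\liminf_{n\to\infty}\frac1n\log N^*(n,\lambda).$$

Suppose that $H_{\rm priv}=0$. Then $Y=g_x(Z)$ for a map $g_x$ on the support of $V_x$. Write $x\sim x'$ if $V_x=V_{x'}$, and let $[x]$ be the *class* of $x$. Let $\mathcal T$ be the family of nonempty subsets of classes, and let $V_T$ be the law shared by the inputs in $T\in\mathcal T$.

Join two points $z,z'$ of the support of $V_T$ if $g_x(z)=g_x(z')$ for some $x\in T$. Let $\gamma_T(z)$ be the connected *component* containing $z$. Thus $\gamma_T(Z)$ is the Gács–Körner common part of the variables $g_x(Z)$, $x\in T$. A sender using any $x\in T$ can compute it from $Y$.

A pair $x\sim x'$ is *separated* if, for $T=\{x,x'\}$ and $Z\sim V_T$, the pairs $(g_x(Z),\gamma_T(Z))$ and $(g_{x'}(Z),\gamma_T(Z))$ have different laws.

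**Definition 2.** A channel is of

- *type I* if $C(W)=0$, or if $H_{\rm priv}=0$ and $g_x=g_{x'}$ whenever $x\sim x'$;
- *type II* if $C(W)>0$, $H_{\rm priv}=0$, no pair is separated, and $g_x\ne g_{x'}$ for some $x\sim x'$;
- *type III* if $C(W)>0$ and either $H_{\rm priv}>0$, or $H_{\rm priv}=0$ and some pair is separated.

Every channel has exactly one type.

**Theorem 1 (Trichotomy).**

(a) For type I, there is $\lambda_0>0$ such that $N^*(n,\lambda)=1$ for all $n$ and all $\lambda<\lambda_0$.

(b) For type II, there is $c>0$ such that, for each fixed $\lambda_1\in(0,1/2)$ and as $n\to\infty$,
$$\log N^*(n,\lambda)=\Theta\!\left(\frac{n}{\log(n/\lambda)}\right)\quad\text{uniformly in } e^{-cn}\le\lambda\le\lambda_1,\tag{1}$$
$$\log N^*(n,\lambda_1,k)=\Theta\!\left(\frac{n}{\log\left(2+\frac n{k+1}\right)}\right)\quad\text{uniformly in }0\le k\le n.\tag{2}$$

(c) For type III, $C_S^{\rm det}>0$. Hence $\log N^*(n,\lambda)=\Theta(n)$ for each fixed $\lambda\in(0,1/2)$.

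**Theorem 2 (Capacity).** If $H_{\rm priv}=0$, then
$$C_S^{\rm det}=\max_{P_{TX}}\ \min\big\{I(X;Y),\ I(X;Y\mid T,\Gamma)\big\},\qquad\Gamma=\gamma_T(Z).\tag{3}$$
The maximum is over laws with $X\in T\in\mathcal T$ and $T-X-(Y,Z)$. Deterministic codes with zero leakage achieve this capacity. Moreover, $\frac1n\log N^*(n,\lambda,k_n)\to C_S^{\rm det}$ for every $\lambda\in(0,1/2)$ and every sequence $k_n=o(n)$.

**Remark 1.** Let the state $S=(S_0,S_1)$ consist of two independent fair bits. Let $X=(a,b)\in\{0,1\}^2$ and $Z=(S,b)$. The three main channels
$$Y=(S_0,b),\qquad Y=(S_a,b),\qquad Y=(a\oplus S_0,b)$$
have the same marginals $W$ and $V$, and all inputs are admissible for Hamming distortion on $S$ with $D=1/2$. They are of types I, II, and III, respectively. The third has capacity $\log2$. In the second, the sender only chooses which state component to probe, and the wiretapper sees both.

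Let $C^d_{\rm ID}$ and $C^d_{\rm SID}$ be the non-secure and secure deterministic ID feedback capacities of [1].

**Corollary 3.** Every channel of type II has $C_S^{\rm det}=0$ and
$$C^d_{\rm SID}=C^d_{\rm ID}=\max_xH(W_x)>0 .$$

*Proof.* The first claim follows from (1). There is a pair with $g_x\ne g_{x'}$ and $W_x=W_{x'}$, so $W_x$ is not a point mass.

Fix $R<\max_xH(W_x)$. Phases I and II of [1, Sec. III] use $n$ fixed inputs and assign to each of $\exp(e^{nR})$ identities a tag of $\lceil\sqrt n\rceil$ bits. The tags are functions of $Y^n$, and any two collide with uniformly vanishing probability. By (1), the tag can be sent in $\lceil n^{2/3}\rceil$ further channel uses with $\lambda=1/n$. Both ID errors vanish. Conditioning on the first $n$ channel uses shows that the leakage is at most $1/n$. The matching upper bound is in [1, Thm. 1]. ∎

**Corollary 4.** Take a channel of type II and erase each wiretapper output independently with probability $\epsilon$. As $\epsilon\to0$, the new channel has $H_{\rm priv}=\Theta(\epsilon)$ and $C_S^{\rm det}=\Theta(1/\log(1/\epsilon))$.

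Corollary 4 is proved in Section IV-D. It shows that the secrecy capacity can far exceed the key rate $H_{\rm priv}$ used in [1].

We now prove Theorem 1(a). Let $A_t=[X_t]$. Let $\Delta$ be the least total-variation distance between distinct laws $V_x$, with $\Delta=1$ if there is only one class.

**Lemma 5.** If $H_{\rm priv}=0$, every $(n,N,\lambda,0)$ code satisfies $\|P_{A^nZ^n|m}-P_{A^nZ^n|m'}\|_{\rm TV}\le\lambda/\Delta$.

*Proof.* Extend the maps $g_x$ arbitrarily to $\mathcal Z$. Under message $m$, the class $A_t$ is a function $a_t^m(Z^{t-1})$. Let $\tau$ be the first $t$ with $a_t^m\ne a_t^{m'}$. The event $\{\tau=t\}$ depends only on $Z^{t-1}$, and each prefix in it is equally likely under both messages. Hence the two probabilities of the event
$$\{\tau\le n,\ V_{a^m_\tau}(Z_\tau)>V_{a^{m'}_\tau}(Z_\tau)\}$$
differ by at least $\Delta\Pr\{\tau\le n\}$. So $\Pr\{\tau\le n\}\le\lambda/\Delta$. Outside $\{\tau\le n\}$, the two laws of $(A^n,Z^n)$ agree. ∎

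If $C(W)=0$, the law of $Y^n$ does not depend on the message. For any other channel of type I, $Y^n$ is a fixed function of $(A^n,Z^n)$. In both cases $\|P_{Y^n|m}-P_{Y^n|m'}\|_{\rm TV}\le\lambda/\Delta$. Decoding requires this distance to be at least $1-2\lambda$ for $m\ne m'$. This proves Theorem 1(a) with $\lambda_0=\Delta/(1+2\Delta)$.

## III. Direct Part (Achievability) of Theorems 1 and 2

All inputs below lie in $\mathcal X_D$, so the sensing constraint holds. Unused channel uses are filled with a fixed symbol.

### A. Channels of Type II

Choose $x_0\sim x_1$ and $z^*$ such that
$$v:=V_{x_0}(z^*)>0,\qquad y^*:=g_{x_0}(z^*)\ne g_{x_1}(z^*).$$
Since $C(W)>0$, there is $c_1\in(0,1/2]$ such that, for large $n$, an ordinary code of length $\lfloor n/2\rfloor$ carries $\lfloor c_1n\rfloor$ bits with maximal error at most $e^{-c_1n}$. Fix an integer $r\ge1$, put $\ell=\lfloor c_1n/r\rfloor$, and let $0\le k\le\ell$.

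*Phase I: Coalescence.* Fix a binary $\ell\times k$ matrix $\mathsf G$ and $2^{\ell-k}$ vectors $b_m$ in distinct cosets of its column space. The sender loads $\ell$ one-bit registers with $b_M\oplus\mathsf G\Omega$. Each register is run for $r$ channel uses. When it holds $s$, the sender transmits $x_s$, and then flips the register if $Y=y^*$.

*Phase II: Transmission of the Registers.* The final contents are sent with the ordinary code.

*Reliability Analysis.* The receiver sees every flip. From the final contents it recovers the initial contents, and thus the coset and the message. The error is at most $e^{-c_1n}$.

*Security Analysis.* In Phase I, the wiretapper's outputs are i.i.d. with law $V_{x_0}$, independently of $(M,\Omega)$. Whenever $Z=z^*$, the register becomes $1$, whatever it held before.

Let $E$ be the set of registers during whose runs $z^*$ never occurs. The final contents are a function of $Z^{\ell r}$ and of the initial contents on $E$. If the rows of $\mathsf G$ indexed by $E$ are linearly independent, these initial contents are uniform for every message. The leakage is therefore at most the probability that these rows are dependent. Averaging over a uniform $\mathsf G$ gives a fixed matrix for which this probability is at most
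$$2^{-k}\,\mathbb E\big[2^{|E|}-1\big]\le2^{-k}\big(\exp(ne^{-vr})-1\big).\tag{4}$$

*Rate Computation.* For (1), take $k=0$ and $r=\lceil v^{-1}\log(2n/\lambda)\rceil$. Then (4) is at most $\lambda$. If $c$ is small and $\lambda\ge e^{-cn}$, the error is also at most $\lambda$, and $\ell\ge c_1n/(2r)$.

For (2), first let $1\le k\le c_2n$ and $r=\lceil v^{-1}\log(4n/k)\rceil$. For a small constant $c_2$ we have $\ell\ge2k$. The code then satisfies
$$\log N\ge\frac{c_3n}{\log(4n/k)},\qquad\text{error}\le e^{-c_1n},\qquad\text{leakage}\le e^{-k/3},\tag{5}$$
where $c_3>0$ depends only on the channel. If $e^{-k/3}>\lambda_1$, then $k$ is bounded and we use the deterministic code. If $k>c_2n$, we use only $\lfloor c_2n\rfloor$ seed bits. This proves the lower bounds in Theorem 1(b).

### B. The Rate in Theorem 2

Fix $P_{TX}$ and a rate $R>0$ below the minimum in (3). Since $I(X;Y)=I(T;Y)+I(X;Y|T)$, we can choose $R_0\ge0$ such that $R<I(X;Y|T)+R_0$ and either $R_0=0$ or $R_0<I(T;Y)$. We use hash-and-forward [12] over $b$ blocks of length $q$.

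*Encoding.* Independently for each block, draw:

- $\lceil e^{qR_0}\rceil$ sequences $T^q(j)$, i.i.d. according to $P_T$;
- for each $j$, $\lceil e^{qR}\rceil$ codewords $X^q(j,m)$ according to $P_{X|T}$;
- a uniformly random hash from sequences of components to indices $j$.

Let $j_1=1$. In block $i$, the sender transmits $X^q(j_i,m_i)$, computes $\Gamma^q$ from the feedback, and lets $j_{i+1}$ be its hash. The last index $j_{b+1}$ is sent with an ordinary code of length $O(q)$.

*Reliability Analysis.* The receiver decodes each $j_i$, $i\le b$, from block $i$ by joint typicality. It then seeks the unique $m$ for which $(T^q(j_i),X^q(j_i,m),Y^q)$ is strongly typical and yields a component sequence with hash $j_{i+1}$. The true submessage passes with probability tending to one.

Given $T^q(j_i)$, a false codeword is independent of $(Y^q,\Gamma^q)$. It passes with a component sequence different from $\Gamma^q$ with probability at most $e^{-q(I(X;Y|T)+R_0-\delta)}$, where $\delta>0$ is arbitrarily small. If it passes with the true component sequence, it is jointly typical with $(T^q(j_i),Y^q,\Gamma^q)$. This has probability at most $e^{-q(I(X;Y,\Gamma|T)-\delta)}$.

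Since $X$ and $\Gamma$ are independent given $T$, we have $I(X;Y,\Gamma|T)=I(X;Y|T,\Gamma)>R$. Thus the average error vanishes. Fix a good code and discard the worse half of the messages.

*Security Analysis.* By induction, each $j_i$ is a function of the wiretapper's past outputs, and this function does not depend on the message. Hence $A_t=a_t(Z^{t-1})$ for fixed maps $a_t$, and
$$P_{Z^n|m}(z^n)=\prod_tV_{a_t(z^{t-1})}(z_t)$$
for every $m$. The leakage is zero. Letting $q\to\infty$ and then $b\to\infty$ achieves $R$.

### C. Channels of Type III

If $H_{\rm priv}>0$, privacy amplification [20] extracts a secret key of linear length from repetitions of one input. A one-time pad then gives a positive rate, as in [1, Sec. III].

If $H_{\rm priv}=0$, mix two laws in (3). The first has a capacity-achieving $X$ and $T=\{X\}$. The second has a separated pair $T$ and a uniform $X\in T$. Both terms in (3) are then positive. The bound $N\le|\mathcal Y|^n$ completes Theorem 1(c).

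## IV. Converse Part of Theorem 1

Throughout Sections IV and V, the underlying channel has $H_{\rm priv}=0$.

### A. Ensembles and Disclosures

For a vector $u\in\mathbb R^{\mathcal Y}$ that vanishes outside the support of $W_x$, define
$$(\Lambda_xu)(z)=\sum_yu(y)P_{Z|XY}(z|x,y)=V_x(z)\frac{u(g_x(z))}{W_x(g_x(z))}.$$
Write $g_xp$ for the image of a measure $p$ under $g_x$. Then $g_x\Lambda_xu=u$. The definition of the components gives
$$p\in\bigcap_{x\in T}\operatorname{range}\Lambda_x\ \Longrightarrow\ p/V_T\text{ is constant on each component}.\tag{6}$$

An *ensemble* is a collection of finite random variables $(J,X^n,Y^n,Z^n)$ with $X_t=f_t(J,Y^{t-1})$, $W_{X_t}(Y_t)>0$, and
$$\Pr\{Z^n=z^n\mid J,Y^n\}=\prod_tP_{Z|XY}(z_t|X_t,Y_t).\tag{7}$$
The law of $(J,Y^n)$ is otherwise arbitrary. A code gives an ensemble with $J=(M,\Omega)$. Conditioning on an event determined by $(J,Y^n)$ gives another. In every ensemble, $(Y^{t-1},X_t)$ is a function of $(J,Z^{t-1})$.

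A *disclosure* is a random variable $B$, possibly with real coordinates, that determines $A^n$ and satisfies $B-(J,Y^n)-Z^n$. Its cost is
$$\psi(B)=I(J;B,Z^n).$$
Define the random distributions
$$u_t=P_{Y_t|B,J,Y^{t-1}},\quad w_t=P_{Y_t|B,Y^{t-1}},\quad p_t=P_{Z_t|B,J,Z^{t-1}},\quad\bar p_t=P_{Z_t|B,Z^{t-1}}.$$
By (7), we have the Markov chain
$$Z^{t-1}-(J,Y^{t-1})-(B,Y^n,Z_t),\qquad\text{and hence}\qquad p_t=\Lambda_{X_t}u_t.\tag{8}$$
Pinsker's inequality and the chain rule give
$$\sum_t\mathbb E\|p_t-\bar p_t\|_1^2\le2I(J;Z^n|B)\le2\psi(B).\tag{9}$$

### B. A Lower Bound on the Leakage

**Proposition 6.** For a channel of type II, there is $\alpha>0$ with the following property. Every ensemble with $H_J:=H(J)>0$ and $H(J|Y^n)\le H_J/4$ satisfies
$$I(J;A^n,Z^n)\ge\frac n4\,e^{-\alpha n/H_J}.$$

*Proof.* We refine the disclosure $A^n$ until it reveals a quarter of $H_J$, and we bound the factor by which its cost grows.

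*Step 1: A single-letter comparison.* Suppose $x\sim x'$ and $\Lambda_xu=\Lambda_{x'}u'$. By (6), this vector is a linear combination of the laws $V_T(\cdot|\gamma)$, where $T=\{x,x'\}$ and $\gamma$ ranges over the components. The pair is not separated, so each of these laws has the same image under $g_x$ and $g_{x'}$. Hence $u=u'$.

Thus the linear map $(u,u')\mapsto u-u'$ vanishes on the kernel of $(u,u')\mapsto\Lambda_xu-\Lambda_{x'}u'$. There is therefore a constant $\kappa$ with
$$\|u-u'\|_2^2\le\kappa\|\Lambda_xu-\Lambda_{x'}u'\|_1^2\qquad\text{for all }x\sim x'.$$
Given $(B,Z^{t-1})$, two independent copies of $(X_t,u_t)$ have inputs in the same class. Apply the inequality to these copies and use (9). With $\bar u_t=\mathbb E[u_t|B,Z^{t-1}]$, we obtain
$$\sum_t\mathbb E\|u_t-\bar u_t\|_2^2\le2\kappa\sum_t\mathbb E\|p_t-\bar p_t\|_1^2\le4\kappa\psi(B).\tag{10}$$

*Step 2: Disclosing the predictions.* For $\rho>0$, let
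$$U_t=\sqrt\rho\,u_t+\zeta_t,\qquad B'=(B,U^n),$$
where the $\zeta_t$ are fresh independent standard Gaussian vectors. Since $u_t$ is a function of $(B,J,Y^{t-1})$, the variable $B'$ is a disclosure.

Given $(J,B,Z^n)$, the vector $U^n$ is Gaussian with mean $(\sqrt\rho\,u_t)_t$. Compare it with the Gaussian law of mean $(\sqrt\rho\,\bar u_t)_t$, which depends only on $(B,Z^n)$. This bounds $I(J;U^n|B,Z^n)$ by $\frac\rho2\sum_t\mathbb E\|u_t-\bar u_t\|_2^2$. By (10),
$$\psi(B')\le(1+2\kappa\rho)\,\psi(B).\tag{11}$$

Let $\hat w_t=\mathbb E[u_t|B,Y^{t-1},U^t]$. It equals $P_{Y_t|B,Y^{t-1},U^t}$, because $U^t$ depends only on $(B,J,Y^{t-1})$ and fresh noise.

For a bounded random vector $\xi$, the I-MMSE formula [18] states that $I(\xi;\sqrt\rho\,\xi+\zeta)=\frac12\int_0^\rho\operatorname{mmse}(s)\,ds$. The integrand is nonincreasing, so this is at least $\frac\rho2\operatorname{mmse}(\rho)$. Applying it conditionally gives
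$$\frac\rho2\sum_t\mathbb E\|u_t-\hat w_t\|_2^2\le\sum_tI(J;U_t|B,Y^{t-1},U^{t-1})\le H_J.\tag{12}$$
The last inequality follows from the chain rule for $I(J;U^n,Y^n|B)$.

*Step 3: Potentials.* For integers $i\ge0$, let $\phi_i(s)=s/(s+2^{-i})$ on $[0,1]$. This function is concave, takes values in $[0,1]$, and has $|\phi_i''|\le2\cdot4^i$. Put
$$\Phi_i(B)=\sum_{t,y}\mathbb E\,\phi_i(w_t(y)),\qquad G_i(B)=\Phi_i(B)-\sum_{t,y}\mathbb E\,\phi_i(u_t(y)).$$
We have $0\le\Phi_i\le n|\mathcal Y|$. By Jensen's inequality, refining $B$ increases no $\Phi_i$. Jensen's inequality, Taylor's formula around $\hat w_t$, and (12) give
$$\Phi_i(B')\le\sum_{t,y}\mathbb E\,\phi_i(\hat w_t(y))\le\Phi_i(B)-G_i(B)+\frac{2\cdot4^iH_J}{\rho}.\tag{13}$$

The function $F(s)=-s\log s-4\sum_{i\ge0}2^{-i}\phi_i(s)$ is convex on $[0,1]$. Indeed,
$$F''(s)=-\frac1s+\sum_{i\ge0}\frac{8\cdot4^{-i}}{(s+2^{-i})^3},$$
and the term with $s\le2^{-i}<2s$ is already at least $1/s$. Therefore $\mathbb EF(u_t(y))\ge\mathbb EF(w_t(y))$. Summing over $t$ and $y$ yields
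$$I(J;Y^n|B)\le4\sum_{i\ge0}2^{-i}G_i(B).\tag{14}$$

*Step 4: Iteration.* Start from $B=A^n$. Suppose that $I(J;Y^n|B)\ge H_J/2$. Since $\sum_i2^{-i/2}<4$, (14) gives an index $i$ with $G_i(B)\ge2^{i/2}H_J/32$. Replace $B$ by $B'$ with $\rho=128\cdot4^i$. By (13), $\Phi_i$ falls by at least $2^{i/2}H_J/64$. Repeat as long as the supposition holds.

Index $i$ is used at most $64|\mathcal Y|2^{-i/2}n/H_J$ times, so the procedure stops. By (11), the final disclosure satisfies
$$\psi(B)\le e^{\alpha_0n/H_J}\psi(A^n),\qquad\alpha_0=64|\mathcal Y|\sum_{i\ge0}2^{-i/2}\log(1+256\kappa4^i)<\infty .$$
It also satisfies
$$\psi(B)\ge I(J;B)\ge I(J;Y^n)-I(J;Y^n|B)\ge H_J/4 .$$
Since $H_J/n\ge e^{-n/H_J}$, the claim follows with $\alpha=\alpha_0+1$. ∎

### C. From Total Variation to Mutual Information

A fixed total-variation leakage permits mutual information of order $n$. We remove this by conditioning, using only events determined by $(J,Y^n)$ so that (7) is preserved.

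**Lemma 7.** Consider any encoder and decoder as in Definition 1, with $M$ uniform, $J=(M,\Omega)$, and $n\ge2$. Suppose that, for a distribution $Q$ on $\mathcal Z^n$ and numbers $\beta>0$ and $L\ge1$,
$$\Pr\{\hat M=M,\ P(Z^n|J)\le e^LQ(Z^n)\}\ge3\beta.\tag{15}$$
Then there is an event $\mathcal E\subseteq\{\hat M=M\}$, determined by $(J,Y^n)$, such that $\Pr(\mathcal E)\ge\beta$ and
$$I(J;A^n,Z^n\mid\mathcal E)=O(n^{3/4}L^{1/4}).$$
The implied constant depends only on the channel and $\beta$.

*Proof.* We may assume $L\le n$. Write $V_{a^n}(z^n)=\prod_tV_{a_t}(z_t)$, so that $P(Z^n|J)=V_{A^n}(Z^n)$.

Let $\hat a_t(z^{t-1})$ be a class whose law is nearest to $Q(\cdot|z^{t-1})$ in total variation. Undefined conditionals are chosen arbitrarily. Every other class $a$ is at distance at least $\Delta/2$, so
$$\sum_z\sqrt{V_a(z)Q(z|z^{t-1})}\le\sqrt{1-\Delta^2/4}\le e^{-\Delta^2/8}.$$
Let $\nu$ count the times $t$ with $A_t\ne\hat a_t$. Successive conditioning gives
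$$\mathbb E\Big[e^{\Delta^2\nu/8}\sqrt{Q(Z^n)/P(Z^n|J)}\Big]\le1 .$$
Let $\mathcal G$ be the intersection of the event in (15) with $\{\nu\le\nu_0\}$, where $\nu_0=8\Delta^{-2}(L/2+\log(1/\beta))$. Markov's inequality gives $\Pr(\mathcal G)\ge2\beta$.

Let $Q_0(a^n,z^n)$ draw $z^n$ from $Q$, and then draw $a^n$ uniformly from the Hamming ball of radius $\nu_0$ around $\hat a^n$. This ball has at most $e^{O(\sqrt{nL})}$ elements. Therefore
$$V_{A^n}(Z^n)\le e^{O(\sqrt{nL})}Q_0(A^n,Z^n)\quad\text{on }\mathcal G.\tag{16}$$

Set $\mathcal E=\{\Pr(\mathcal G|J,Y^n)\ge\beta\}$. Then $\Pr(\mathcal E)\ge\beta$, and decoding is correct on $\mathcal E$.

Fix a value of $(J,Y^n)$ in $\mathcal E$. Then $A^n$ is fixed, and $Z^n$ has a product law. Under a product law, the expected Hamming distance to a set of probability at least $\beta$ is at most $\sqrt{(n/2)\log(1/\beta)}$ [19]. So if $Z'^n$ is a sequence nearest to $Z^n$ among those of positive conditional probability for which $\mathcal G$ holds, their distance $d_H$ has mean $O(\sqrt n)$.

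Obtain $Q_1$ from $Q_0$ by replacing each $z_t$, independently with probability $1/n$, by a uniform symbol. With $v_{\min}$ the least positive entry of $V$,
$$Q_1(A^n,Z^n)\ge\tfrac14(n|\mathcal Z|)^{-d_H}Q_0(A^n,Z'^n),\qquad V_{A^n}(Z^n)\le v_{\min}^{-d_H}V_{A^n}(Z'^n).$$
Also $P(j,a^n,z^n|\mathcal E)\le\beta^{-1}P_J(j)V_{a^n}(z^n)$. Bound the mutual information by the divergence from $P_J\times Q_1$, and apply (16) to $Z'^n$:
$$I(J;A^n,Z^n|\mathcal E)\le\log\frac1\beta+\mathbb E\left[\log\frac{V_{A^n}(Z^n)}{Q_1(A^n,Z^n)}\,\middle|\,\mathcal E\right]=O(\sqrt{nL}+\sqrt n\log n).$$
This is $O(n^{3/4}L^{1/4})$. ∎

Under the law conditioned on $\mathcal E$, the message is a function of $Y^n$, and each message has probability at most $1/(\beta N)$. Hence, under this law,
$$\log N\le I(J;Y^n)+\log(1/\beta),\qquad H(J|Y^n)\le k.\tag{17}$$

Every $(n,N,\lambda,k)$ code with $\lambda<1/2$ satisfies (15) with
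$$Q=P_{Z^n|M=1},\qquad\beta=(1-2\lambda)/4,\qquad L=k+\log(1/\beta).\tag{18}$$
Indeed, the set where $P_{Z^n|m}>Q/\beta$ has $Q$-probability at most $\beta$, and hence $P_{Z^n|m}$-probability at most $\beta+\lambda$. Moreover, $P(z^n|m,\omega)\le2^kP(z^n|m)$. The probability in (15) is thus at least $1-2\lambda-\beta=3\beta$.

### D. Completion of the Proofs

For type II, condition (15) with $L\ge\max\{k,1\}$ implies
$$\log N=O\big(n/\log(2+n/L)\big).\tag{19}$$
To see this, condition on $\mathcal E$. If $n/L$ is below a fixed constant, (19) follows from (17). Otherwise, if $H_J\le4k$, then $\log N=O(L)$, which also gives (19). In the remaining case, Proposition 6 and Lemma 7 give $e^{-\alpha n/H_J}=O((L/n)^{1/4})$. Taking logarithms and using (17) proves (19).

By (18), this proves the upper bound in (2). By monotonicity in $\lambda$, it also proves the upper bound in (1) for $1/n\le\lambda\le\lambda_1$.

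Now let $\lambda<1/n$, $k=0$, and $N\ge2$. Use the unconditioned ensemble with $J=M$ uniform. For large $n$, Fano's inequality gives $H(M|Y^n)\le H(M)/4$. Two laws on $q$ points at total-variation distance at most $\delta\le1/2$ have entropies within $\delta\log q+h(\delta)$. Lemma 5 therefore gives $I(M;A^n,Z^n)=O(n\sqrt\lambda)$. By Proposition 6, $\log N=O(n/\log(1/\lambda))$. Since $\log(n/\lambda)\le2\log(1/\lambda)$, Theorem 1 is proved. ∎

*Proof of Corollary 4.* Let $\tilde Z$ be the erased output. Then $H(Y|\tilde Z,X=x)=\epsilon H(W_x)$, and $\max_xH(W_x)>0$ by Corollary 3.

For the lower bound, repeat a maximizing input during the first half of the block. Privacy amplification gives $k=\lfloor c_4\epsilon n\rfloor$ bits, for a constant $c_4>0$, that are within $o(1)$ in total variation of being uniform and independent of the wiretapper's view. Use them as the seed of the code in (5) during the second half. Error and leakage vanish, and the rate is at least a constant times $1/\log(1/\epsilon)$.

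For the upper bound, take a deterministic code for the erased channel with $\lambda\le\epsilon\le1/4$. The entropy continuity bound gives
$$I(M;Z^n)\le I(M;\tilde Z^n)+H(Z^n|\tilde Z^n)=O(\epsilon n+1).$$
The positive part of $\log(P(Z^n|M)/P(Z^n))$ has mean at most $I(M;Z^n)+1$. By Markov's inequality, the same encoder and decoder satisfy (15) on the original channel with $Q=P_{Z^n}$, $\beta=1/6$, and $L=4(I(M;Z^n)+1)$. Now apply (19). ∎

## V. Converse Part of Theorem 2

The auxiliary sets $T$ in (3) must be extracted from an arbitrary code. We start with the classes $A_t$ and shrink them, using the following causal form of pinning.

**Lemma 8.** For each $n$, let $(J,B,Z^n)$ be finite random variables with $I(J;B,Z^n)=o(n)$. Let $\chi_t\in[0,1]$ be functions of $(B,Z^n)$, and put $e_t=\mathbb E[\chi_t|J,Z^{t-1}]$. Then there are a random variable $\xi$ with $H(\xi)=o(n)$ and functions $\hat e_t$ of $(\xi,Z^n)$ such that $\sum_t\mathbb E|e_t-\hat e_t|=o(n)$.

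*Proof.* Let $\Xi=(B,Z^n)$ and $\sigma=\sqrt{(I(J;\Xi)+1)/n}\to0$. Round $e_t$ down to a multiple $\tilde e_t$ of $\sigma$. Using independent coins, let $\xi_t$ be $\tilde e_t$ with probability $\sigma$ and an erasure otherwise. Then $\xi=\xi^n$ has entropy at most $n(h(\sigma)+\sigma\log(1+1/\sigma))=o(n)$.

Put $F_t=(Z^{t-1},\xi^{t-1})$. Since $\xi_t$ depends only on $(J,Z^{t-1})$ and its coin, and $Z_t$ is part of $\Xi$,
$$I(J;\Xi|F_t)=I(\xi_t;\Xi|F_t)+I(J;\Xi|F_t,\xi_t)\ge\sigma I(\tilde e_t;\Xi|F_t)+I(J;\Xi|F_{t+1}).$$
Summing gives $\sum_tI(\tilde e_t;\Xi|F_t)\le n\sigma$.

Let $\hat e_t=\mathbb E[\chi_t|F_t]$. The variable $\mathbb E[\chi_t|F_t,\tilde e_t]=\mathbb E[e_t|F_t,\tilde e_t]$ is within $\sigma$ of $e_t$. By Pinsker's inequality, its mean squared distance from $\hat e_t$ is at most $I(\tilde e_t;\Xi|F_t)/2$. Hence $\sum_t\mathbb E|e_t-\hat e_t|\le n(\sigma+\sqrt{\sigma/2})$. ∎

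Take any sequence of $(n,N_n,\lambda,k_n)$ codes with fixed $\lambda<1/2$ and $k_n=o(n)$. Apply Lemma 7 with (18), and work from now on under the law conditioned on $\mathcal E$. Then $I(J;A^n,Z^n)=o(n)$. The divergence of this law from the original one is at most $\log(1/\beta)$. The chain rule and Pinsker's inequality give
$$\frac1n\sum_t\mathbb E\big\|P_{Z_t|J,Z^{t-1}}-V_{X_t}\big\|_1\longrightarrow0.\tag{20}$$

A *cover* consists, for each $n$, of sets $T_t$ that are functions of $(J,Y^{t-1})$ and satisfy
$$X_t\in T_t\subseteq A_t,\qquad I(J;T^n,Z^n)=o(n).$$
The classes $A_t$ form a cover. For any cover, $\Gamma_t=\gamma_{T_t}(Z_t)$ is a function of $(T_t,X_t,Y_t)$. Thus $B=(T^n,\Gamma^n)$ is a disclosure with $\psi(B)=I(J;T^n,Z^n)=o(n)$. Below, $u_t,p_t,\bar p_t$ refer to this disclosure.

Let $\delta_x(p)\in[0,1]$ be the total-variation distance from $p$ to the set of distributions in the range of $\Lambda_x$.

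**Lemma 9.** For every $\theta>0$, there is a cover with
$$\frac1n\sum_t\mathbb E\sum_{x\in T_t}\delta_x(p_t)\le3|\mathcal X|\theta .$$

*Proof.* Given a cover, put $e_t(x)=\mathbb E[\delta_x(p_t)|J,Z^{t-1}]$. By (8), this is a function of $(J,Y^{t-1})$, and $e_t(X_t)=0$.

Apply Lemma 8 to $\chi_t=\delta_x(\bar p_t)$ for each $x$. The function $\delta_x$ is Lipschitz, and (9) gives $\sum_t\mathbb E\|p_t-\bar p_t\|_1=o(n)$. We obtain one variable $\xi$ of entropy $o(n)$ and functions $\hat e_t(x)$ of $(\xi,Z^n)$ with
$$\sum_{t,x}\mathbb E|e_t(x)-\hat e_t(x)|=o(n).$$
Averaging over $[\theta,2\theta]$ gives a threshold $\theta'$ in this interval such that
$$\sum_{t,x}\Pr\big\{\mathbf 1\{e_t(x)\le\theta'\}\ne\mathbf 1\{\hat e_t(x)\le\theta'\}\big\}=o(n).$$
Define $T_t'=\{x\in T_t:e_t(x)\le\theta'\}$. This set contains $X_t$. Fano's inequality, applied to each coordinate, gives $H(T'^n|T^n,Z^n,\xi)=o(n)$. Therefore
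$$I(J;T'^n,Z^n)\le I(J;T^n,Z^n)+H(\xi)+o(n)=o(n),$$
so $T'^n$ is again a cover.

Start from $A^n$ and repeat this step $\lceil|\mathcal X|/\theta\rceil$ times. Each set shrinks at most $|\mathcal X|$ times. Hence, for each $n$, some round has $\frac1n\sum_t\Pr\{T_t'\ne T_t\}\le\theta$. Select the sets $T_t$ entering that round. They form a cover, because the number of rounds does not depend on $n$. Finally,
$$\mathbb E\sum_{x\in T_t}\delta_x(p_t)=\mathbb E\sum_{x\in T_t}e_t(x)\le|\mathcal X|\big(2\theta+\Pr\{T_t'\ne T_t\}\big).$$
Averaging over $t$ proves the lemma. ∎

*Rate Computation and Conclusion.* Let $p$ be a distribution on a component $\gamma$ for some $T\in\mathcal T$. By (6), $\sum_{x\in T}\delta_x(p)=0$ forces $p=V_T(\cdot|\gamma)$. By compactness, for each $\eta>0$ there is $\kappa_\eta>0$ such that, for all such $T,\gamma,p$ and all $x\in T$,
$$\big|H(g_xp)-H(g_xV_T(\cdot|\gamma))\big|\le\eta+\kappa_\eta\sum_{x'\in T}\delta_{x'}(p).\tag{21}$$

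Take the cover of Lemma 9 with $\theta=\eta/(3|\mathcal X|\kappa_\eta)$. Let $(T,X)$ have the time-averaged law of $(T_t,X_t)$. Generate $(Y,Z)$ from $X$ through the channel, and put $\Gamma=\gamma_T(Z)$. This law is admissible in (3). Since $(T_t,X_t)$ is a function of $(J,Z^{t-1})$, (20) shows that it is within $o(1)$ of the time-averaged law of $(T_t,X_t,Y_t,Z_t)$.

By concavity and uniform continuity of entropy, together with (20),
$$I(J;Y^n)\le\sum_t\big[H(Y_t)-H(Y_t|J,Z^{t-1})\big]\le nI(X;Y)+o(n).\tag{22}$$

Next, $p_t$ is supported on $\Gamma_t$, and $u_t=g_{X_t}p_t$. Thus (21) gives
$$\sum_tH(Y_t|B,J,Y^{t-1})=\sum_t\mathbb EH(u_t)\ge nH(Y|X,T,\Gamma)-2\eta n-o(n).$$
We also have
$$\sum_tH(Y_t|B,Y^{t-1})\le\sum_tH(Y_t|T_t,\Gamma_t)\le nH(Y|T,\Gamma)+o(n).$$
Since $I(J;B)=o(n)$, it follows that
$$I(J;Y^n)\le I(J;B)+I(J;Y^n|B)\le nI(X;Y|T,\Gamma)+2\eta n+o(n).\tag{23}$$

By (17), (22), and (23), $\limsup\frac1n\log N_n$ exceeds the right side of (3) by at most $2\eta$. Letting $\eta\to0$ and using Section III-B proves Theorem 2. ∎

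## VI. Conclusion and Future Work

At small fixed error and leakage, a deterministic encoder with private noiseless feedback sends $0$, $\Theta(n/\log n)$, or $\Theta(n)$ secure bits over a finite wiretap channel. When the private feedback entropy is zero, the linear term is given exactly by (3). Where that term vanishes, secrecy may still be obtained by coalescence, and Proposition 6 shows that its logarithmic cost is unavoidable. The resulting sublinear throughput suffices for secure ID at the full rate.

Several questions remain. For $H_{\rm priv}>0$ we have determined the order of growth but not the exact capacity. For type II we have not determined the constant in front of $n/\log n$. Finally, our codes require the receiver to know the feedback symbols exactly, so noisy feedback may lead to other scaling laws.
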